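# Measured Transitions Can Amplify Model Error in Reinforcement Learning Based on Model Predictive Control

Claude

*Autonomous unpublished manuscript*

**Abstract:** The terminal cost of a model predictive controller (MPC) can be learned from a target that joins one measured transition to the cost predicted from the measured successor state. With an exact model, this update converges to the optimal value function. This paper asks whether the measurement helps when the model is wrong. We show that it can make the controller much worse than using no data at all, and we determine by how much. For discount factor $\gamma$, horizon $N\ge2$ and one-step model error $\varepsilon$, the worst-case loss is exactly $2\varepsilon/((1-\gamma)(1-\gamma^N))$, against $2\varepsilon/(1-\gamma)$ without data. This loss is approached on batch processes where learning converges from every initial terminal cost. Neither longer rollouts nor exact policy evaluation on the plant reduce it. For $N=1$, the worst case at a fixed point is given by the upward variation of a renewal sequence. A corrected update, which uses the same measurements, limits the amplification to a constant factor. A linear-quadratic example shows the effect as a resonance.

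*Keywords:* Reinforcement learning, Model predictive control, Plant-model mismatch, Terminal cost

## 1. INTRODUCTION

Model predictive control (MPC) with a short horizon performs well if its terminal cost is close to the optimal value function. Reinforcement learning (RL) can obtain such a terminal cost from closed-loop data. Because the data come from the plant, one may hope that the learned terminal cost also compensates for errors in the prediction model.

Yang and Lucia (2021) proposed a particularly economical update. The value of the current state is moved towards the measured stage cost plus the discounted MPC cost at the measured successor state, which the controller has to compute anyway. They analyzed convergence for an exact model and left uncertain models for future work. With an exact model, however, the measurement carries no information. With a wrong model, repeated updates alternate one step of the plant with $N$ steps of the model. Is this mixture better than the model alone?

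The natural benchmark is certainty equivalence, which solves the model and ignores the plant. By the simulation lemma (Kearns and Singh, 2002), its loss is linear in the effective horizon $1/(1-\gamma)$ for a given one-step error. Moldenhauer et al. (2026) study the stability and suboptimality of discounted MPC under mismatch. Bhardwaj et al. (2021) bound the loss of MPC in terms of the model error and the terminal cost error, taken as separate inputs. In our question, the first error generates the second through learning.

The closest earlier result is due to Efroni et al. (2019). For an exact model, the update above is their $hm$-policy iteration with $h=N$ and $m=2$. They bound its loss under arbitrary evaluation errors, and the bound is quadratic in the effective horizon. Related bounds are known to be tight when the errors are chosen anew at each iteration (Bertsekas and Tsitsiklis, 1996; Lesner and Scherrer, 2015). On the other hand, the quadratic bound of classical approximate policy iteration becomes linear when the policies converge (Bertsekas, 2011). One might therefore expect a linear bound for a fixed model and a convergent learning process.

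In this paper we show that this expectation is false. We consider all targets that mix measured rollouts of any lengths with the MPC prediction. For $N\ge2$ we find the exact worst-case loss. It depends on the mixture only through the total weight on measurements, and it increases with that weight. The lower bound covers every on-policy target that consists of the measured cost plus a function of the successor state. For $N=1$ we obtain a different exact formula. We then give a corrected update whose loss is linear in the effective horizon.

Throughout, updates are carried out exactly at all states. The effect is thus caused by neither sampling nor function approximation.

## 2. BACKGROUND

### 2.1 Plant and model

The state set $\mathcal X$ is countable and may include a time index. Each state has a finite nonempty set of admissible actions. The plant has bounded stage cost $l$ and transition probabilities $\mathcal P$. The model has bounded stage cost $\hat l$, transition probabilities $\hat{\mathcal P}$, and the same admissible actions. We fix $0<\gamma<1$ and write $H=1/(1-\gamma)$.

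For a stationary deterministic policy $\pi$ and a bounded function $W$, let

$$\mathcal T_\pi W(x)=l(x,\pi(x))+\gamma\,\mathbb E_{\mathcal P}[W(x')\mid x,\pi(x)],\qquad \mathcal TW=\min_\pi\mathcal T_\pi W.$$

The fixed points are $V^\pi$ and $V^*$. Hats denote the same objects for the model. All these operators are monotone, and adding a constant $c$ to the argument adds $\gamma c$ to the result. They are $\gamma$-contractions in the supremum norm $\|\cdot\|$. The *loss* of a policy on the plant is

$$L(\pi)=\|V^\pi-V^*\|.$$

### 2.2 Model error and certainty equivalence

The one-step discrepancy between plant and model is

$$d_W(x,a)=l(x,a)-\hat l(x,a)+\gamma\big(\mathbb E_{\mathcal P}-\mathbb E_{\hat{\mathcal P}}\big)[W(x')\mid x,a].\tag{1}$$

**Assumption 1.** *There is a nonempty closed convex set $\mathcal V$ of bounded functions, invariant under all $\mathcal T_\pi$ and $\hat{\mathcal T}_\pi$, such that $|d_W|\le\varepsilon$ for all $W\in\mathcal V$.*

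Two standard cases satisfy this assumption.

(1) **Cost error:** $\hat{\mathcal P}=\mathcal P$ and $|l-\hat l|\le\varepsilon$. Here $\mathcal V$ consists of all bounded functions.

(2) **Dynamics error:** $\hat l=l$ takes values in $[0,1]$, and the transition probabilities differ by at most $\delta$ in total variation. Here $\mathcal V=\{W:0\le W\le H\}$ and $\varepsilon=\gamma\delta H$.

Under Assumption 1, each $V^\pi$ lies in $\mathcal V$, so $\|\hat{\mathcal T}_\pi V^\pi-V^\pi\|\le\varepsilon$. Hence

$$\|\hat V^\pi-V^\pi\|\le\varepsilon H,\qquad\|\hat V^*-V^*\|\le\varepsilon H.\tag{2}$$

A policy that is optimal for the model is called *certainty-equivalent*. By (2), its loss is at most $2\varepsilon H$.

## 3. MPC PROBLEM FORMULATION

The controller optimizes $N\ge1$ steps of the model with terminal cost $V$. Its optimal cost is

$$U=\hat{\mathcal T}^NV.$$

For deterministic model dynamics $\hat f$, this is the usual problem

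$$U(x)=\min_{a_0,\dots,a_{N-1}}\ \sum_{t=0}^{N-1}\gamma^t\hat l(z_t,a_t)+\gamma^NV(z_N),\qquad z_0=x,\quad z_{t+1}=\hat f(z_t,a_t).$$

An *MPC policy* of $V$ applies the first action of an optimal plan, that is,

$$\hat{\mathcal T}_\pi\hat{\mathcal T}^{N-1}V=U.\tag{3}$$

Ties may be broken arbitrarily.

## 4. WORST-CASE ANALYSIS

### 4.1 Update description

Let $U_k$ and $\pi_k$ be the MPC cost and an MPC policy of $V_k$. The update of Yang and Lucia (2021), with the observed transition generated by the plant, is

$$V_{k+1}=\mathcal T_{\pi_k}U_k.\tag{4}$$

More generally, we may follow the plant for $j$ steps before appending the prediction, and average over $j$:

$$V_{k+1}=\sum_{0\le j\le\infty}w_j\,\mathcal T_{\pi_k}^{\,j}U_k.\tag{5}$$

The weights are nonnegative and sum to one, and $\mathcal T_\pi^\infty U:=V^\pi$. Thus $w_1=1$ gives (4), and $w_\infty=1$ evaluates the MPC policy exactly on the plant. The choice $w_0=1$ is value iteration on the model. We write

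$$\beta=1-w_0,\qquad\phi(z)=\sum_{0\le j<\infty}w_jz^j,$$

so that $\beta$ is the total weight on measurements.

### 4.2 Upper bound on the loss

**Theorem 1.** *Under Assumption 1, for every $N\ge1$ and $V_0\in\mathcal V$, update (5) satisfies*

$$\limsup_{k\to\infty}L(\pi_k)\le L^*:=\frac{2\varepsilon}{1-\gamma}\left(1+\frac{\beta\gamma^N}{1-\gamma^N}\right).\tag{6}$$

For update (4) with a cost error, (6) also follows from (2) and the bound of Efroni et al. (2019), applied to the model. The proof below tracks a one-sided Bellman residual, as is usual for modified policy iteration.

*Proof.* Put $g=\gamma^N$ and $\varphi=\phi(\gamma)$, and define

$$r_k=\sup(\hat{\mathcal T}V_k-V_k),\qquad s_k=gr_k+\varepsilon,\qquad e_k=\sup(U_k-\hat V^*).$$

Fix $k$ and write $\pi=\pi_k$ and $Y_j=\mathcal T_\pi^jU_k$. All $V_k$, $U_k$ and $Y_j$ lie in $\mathcal V$.

We have $U_k\le\hat{\mathcal T}^{N-1}V_k+\gamma^{N-1}r_k$. Applying $\hat{\mathcal T}_\pi$ and using (3) gives

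$$\hat{\mathcal T}_\pi U_k-U_k\le gr_k=s_k-\varepsilon.\tag{7}$$

Hence $\mathcal T_\pi U_k-U_k\le s_k$. With $\gamma^\infty=0$, it follows for $0\le j\le\infty$ that

$$\mathcal T_\pi Y_j-Y_j\le\gamma^js_k,\qquad Y_j-U_k\le(1-\gamma^j)Hs_k.\tag{8}$$

In particular, $\hat{\mathcal T}_\pi Y_j-Y_j\le\gamma^js_k+\varepsilon$ for $j\ge1$. For $j=0$ we use (7). Since $\hat{\mathcal T}_\pi$ is affine and dominates $\hat{\mathcal T}$, averaging over $j$ yields

$$r_{k+1}\le\varphi s_k+(2\beta-1)\varepsilon.$$

Thus $s_{k+1}\le g\varphi s_k+\varepsilon(1-g+2\beta g)$, and

$$\limsup_k s_k\le s:=\frac{\varepsilon(1-g+2\beta g)}{1-g\varphi}.$$

Averaging the second inequality of (8) gives $V_{k+1}\le U_k+(1-\varphi)Hs_k$. Applying $\hat{\mathcal T}^N$, we obtain

$$e_{k+1}\le g\big(e_k+(1-\varphi)Hs_k\big),\qquad\text{so}\qquad\limsup_k e_k\le\frac{g(1-\varphi)Hs}{1-g}.$$

Finally, (8) with $j=\infty$ and (2) give $L(\pi_k)\le Hs_k+e_k+\varepsilon H$. The upper limit is at most

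$$Hs\,\frac{1-g\varphi}{1-g}+\varepsilon H=L^*.\qquad\square$$

### 4.3 Sharpness for horizons of at least two

The matching lower bound holds for a much larger class of rules. Suppose that plant and model share deterministic dynamics $f$. With $a=\pi_k(x)$, consider

$$V_{k+1}(x)=(1-\alpha_k)V_k(x)+\alpha_k\Big[\beta l(x,a)+(1-\beta)\hat l(x,a)+\Psi_k(f(x,a))\Big].\tag{9}$$

Here $\alpha_k\in(0,1]$, $\sum_k\alpha_k=\infty$, and the real functions $\Psi_k$ are **arbitrary**. They may even be chosen with full knowledge of the plant.

Separating the first transition in each term shows that (5) has this form, with $\alpha_k=1$. For $\beta=1$, the class also contains temporal difference targets, Monte Carlo returns, the $\lambda$-returns underlying Schulman et al. (2015), and appended predictions of any length.

**Theorem 2.** *Let $N\ge2$, $\beta\in(0,1]$ and $\varepsilon,\eta>0$. There is a finite deterministic batch process with cost error $\varepsilon$, an initial state $x_0$ and a policy $\bar\pi$ such that:*

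*(i) Every certainty-equivalent policy is within $\eta$ of optimal from $x_0$.*

*(ii) For every rule (9) and every $V_0$, we have $\pi_k=\bar\pi$ for all large $k$.*

*(iii) $V^{\bar\pi}(x_0)-V^*(x_0)\ge L^*-\eta$.*

*Under update (5), $V_k$ also converges, and its limit does not depend on $V_0$.*

*Proof.* Put $g=\gamma^N$. Fix a batch length $\tau>N$ and a number $\theta<1$ with $\theta(1+\beta g)>1$. Define

$$c_n=2\varepsilon\theta\Big(1+\beta\sum_{i=1}^{\lceil n/N\rceil-1}g^i\Big),\qquad1\le n\le\tau.$$

Then $c_n=2\varepsilon\theta$ for $n\le N$, and

$$c_n-gc_{n-N}=2\varepsilon\theta\big(1-(1-\beta)g\big)\qquad\text{for }n>N.\tag{10}$$

A state $(i,n)$ consists of a position $i\in\{0,\dots,N-1\}$ on a cycle and the remaining time $n$. All states with $n=0$ are identified with one absorbing end state, which is cost-free in plant and model. For $n\ge1$ the actions are:

| Action | Available at | Successor | $l$ | $\hat l$ |
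|---|---|---|---|---|
| advance | every $(i,n)$ | $(i+1 \bmod N,\ n-1)$ | $0$ | $\varepsilon$ |
| hold | $(0,n)$ | $(0,\ n-1)$ | $c_n$ | $c_n-\varepsilon$ |

Clearly $V^*=0$. Let $x_0=(0,\tau)$, and let $\bar\pi$ hold wherever it can.

First we prove (ii), by induction on $n$. At $(0,n)$ there is only one $N$-step plan that begins by advancing. We compare it with the plan that holds once and then advances. The two plans have equal stage costs after the first step.

If $n\le N$, both plans reach the end state. The second is cheaper by $2\varepsilon-c_n>0$, so the MPC holds for every terminal cost.

If $n>N$, put $n'=n-N$. The plans end at $(0,n')$ and $(N-1,n')$, respectively. The second is cheaper by

$$2\varepsilon-c_n+g\big(V_k(0,n')-V_k(N-1,n')\big).\tag{11}$$

By the induction hypothesis, $\pi_k$ holds at $(0,n')$ for all large $k$. At $(N-1,n')$ it must advance, because $N\ge2$. The two states then have the same successor, so $\Psi_k$ cancels in the difference of their targets. That difference equals $c_{n'}-2(1-\beta)\varepsilon$. Since $\sum_k\alpha_k=\infty$, the difference of values in (11) converges to this number. By (10), expression (11) converges to

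$$2\varepsilon(1-\theta)\big(1-(1-\beta)g\big)>0.$$

Hence $\pi_k$ holds at $(0,n)$ for all large $k$, which proves (ii). Once the policy is constant, (5) is a fixed contraction, and the last claim follows.

Next, by monotone convergence,

$$V^{\bar\pi}(x_0)=\sum_{t=0}^{\tau-1}\gamma^tc_{\tau-t}\longrightarrow\theta L^*\qquad(\tau\to\infty).$$

This gives (iii) for $\theta$ close to one and $\tau$ large.

Finally, suppose that a certainty-equivalent policy, started at $x_0$, holds at the remaining times $n\in I$. In the model it is no worse than always advancing, so

$$\sum_{n\in I}\gamma^{\tau-n}(c_n-2\varepsilon)\le0.$$

For $n>N$ we have $c_n-2\varepsilon\ge\kappa c_n$, where $\kappa=1-1/(\theta(1+\beta g))>0$. For $n\le N$ we have $0\le c_n\le2\varepsilon$. The true cost of the policy therefore satisfies

$$\sum_{n\in I}\gamma^{\tau-n}c_n\le2\varepsilon N\gamma^{\tau-N}(1+1/\kappa).$$

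This tends to zero as $\tau\to\infty$, which gives (i). $\square$

For $N\ge2$, the worst-case loss of (5) is therefore exactly $L^*$. Update (4) is optimal in the worst case among all rules (9) with $\beta=1$. Yet its worst-case loss exceeds the certainty equivalence bound by the factor $1/(1-\gamma^N)$, which is about $H/N$ for short horizons. Starting from $V_0=V^*$ does not prevent this.

In the example, the controller keeps planning to start a cycle later and never starts one. Such postponement is familiar from economic MPC without terminal conditions (Müller and Grüne, 2016) and from models of procrastination (Akerlof, 1991). Here learning makes it accumulate: the measured cost of holding late in the batch justifies a more expensive hold $N$ steps earlier.

When the error lies in the dynamics, the quadratic bound $2\gamma\delta H^2$ of certainty equivalence becomes cubic for fixed $N$.

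**Corollary 1.** *Let $N\ge2$, $\beta=1$ and $0<\delta\le(1-\gamma)(1-\gamma^N)/2$. For update (5), the supremum of $\limsup_kL(\pi_k)$ over all problems with dynamics error $\delta$ and all $V_0\in\mathcal V$ lies between $\Lambda/4$ and $\Lambda$, where*

$$\Lambda=\frac{2\gamma\delta}{(1-\gamma)^2(1-\gamma^N)}.$$

*Its ratio to $\Lambda$ tends to one as $\delta\to0$.*

*Proof.* The upper bound is Theorem 1 with $\varepsilon=\gamma\delta H$.

For the lower bound, take the process of Theorem 2 for this $\varepsilon$, with $c_n$ computed from the discount factor $\bar\gamma=\gamma(1-\delta)$. Add an absorbing failure state with stage cost one. In both plant and model, let advancing cost $0$ and holding cost $c_n-\varepsilon$. These costs lie in $[0,1]$, because $\theta>1/2$ and $c_n\le2\varepsilon/(1-\gamma^N)\le1$.

Divert each advance or hold transition with probability $\delta$. In the plant, holding is diverted to the failure state and advancing to the end state. In the model, the two destinations are exchanged.

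Start from $V_0=V^*$. All functions in the iteration then equal $0$ at the end state and $H$ at the failure state. On the other states, the operators coincide with those in Theorem 2 for the discount factor $\bar\gamma$. The loss thus approaches $2\varepsilon/((1-\bar\gamma)(1-\bar\gamma^N))$. Both claims follow, since $\gamma^2\le\bar\gamma\le\gamma$ and $\bar\gamma\to\gamma$ as $\delta\to0$. $\square$

At the largest $\delta$ allowed here, certainty equivalence loses at most $N$. The worst-case loss after learning is at least $\gamma H/4$, a constant fraction of the whole cost range.

### 4.4 Horizon one

With $N=1$ the controller cannot plan to act later, and the distribution of the weights matters. Define the renewal sequence

$$u_0=1,\qquad u_{n+1}=\sum_{j=0}^nw_ju_{n-j}.$$

Then $0\le u_n\le1$ and $\sum_nu_nz^n=1/(1-z\phi(z))$. When the update is unrolled, $u_n$ is the weight with which step $n$ is taken from the model. A *fixed point* is a function $V$, together with one of its MPC policies $\pi$, that (5) leaves unchanged.

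**Theorem 3.** *Let $N=1$. Under Assumption 1, every fixed point with $V\in\mathcal V$ satisfies*

$$L(\pi)\le L_1:=\frac{2\varepsilon}{1-\gamma}\Big(1+\sum_{n\ge1}\gamma^n\max\{u_n-u_{n-1},0\}\Big).\tag{12}$$

*For all weights and all $\varepsilon,\eta>0$, there is a finite deterministic process with cost error $\varepsilon$ on which (5) converges from every $V_0$ to a fixed point with loss at least $L_1-\eta$.*

*Proof.* Let $M$ be the linear part of $\mathcal T_\pi$, and put $d=d_V(\cdot,\pi(\cdot))$. Then $U=\mathcal T_\pi V-d$. Together with (5), this gives

$$V^\pi-U=M(V^\pi-V)+d,\qquad V^\pi-V=\phi(M)(V^\pi-U).$$

Since $\|M\|\le\gamma$, we can solve these equations:

$$V^\pi-U=\sum_{n\ge0}u_nM^nd,\qquad V-U=\sum_{n\ge0}(u_n-u_{n+1})M^nd.\tag{13}$$

The two expressions are bounded by

$$S=\varepsilon\sum_{n\ge0}\gamma^nu_n\qquad\text{and}\qquad S'=\varepsilon\sum_{n\ge0}\gamma^n|u_n-u_{n+1}|,$$

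respectively. Thus $U=\hat{\mathcal T}V\le\hat{\mathcal T}U+\gamma S'$, which implies $U\le\hat V^*+\gamma HS'$. By (2),

$$L(\pi)\le S+H(\varepsilon+\gamma S')=L_1.$$

The equality uses $(1-\gamma)S=\varepsilon+\varepsilon\sum_{n\ge1}\gamma^n(u_n-u_{n-1})$.

For sharpness, fix $\theta\in(0,1)$ and $\tau\ge2$. Let $S_\tau$ and $S'_\tau$ be the sums above restricted to $n<\tau$. Take a chain $x_0\to x_1\to\dots\to x_\tau$, where $x_\tau$ is an absorbing cost-free end state. Each move along the chain has $l=0$ and $\hat l=\varepsilon$.

At each $x_i$ with $i<\tau$, add an exit: a separate path of $\tau$ transitions to the end state, with no further choices. On transition $n=0,\dots,\tau-1$ of this path, set

$$l-\hat l=\begin{cases}\varepsilon,&i=0,\\ \varepsilon\operatorname{sign}(u_n-u_{n+1}),&i\ge1.\end{cases}$$

The true costs on the path are zero, except on its first transition.

The value of the end state tends to zero. Hence the values at the interior states of each exit converge, to limits that depend on neither $V_0$ nor the first cost. We can therefore choose that cost so that the limiting MPC cost of exiting at $x_i$ is $p_i$, where

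$$p_{\tau-1}=\theta\varepsilon,\qquad p_i=\theta\varepsilon+\gamma(p_{i+1}+S'_\tau).$$

We claim that the MPC eventually exits at every $x_i$. At $x_{\tau-1}$, the cost of continuing tends to $\varepsilon>p_{\tau-1}$. Suppose the claim holds at $x_{i+1}$, where $i+1<\tau$. Then $V_k(x_{i+1})$ converges, and by (13) its limit is $p_{i+1}+S'_\tau$. The cost of continuing at $x_i$ tends to $p_i+(1-\theta)\varepsilon>p_i$. This proves the claim and the convergence.

At the limit, (13) gives $V^\pi(x_0)=p_0+S_\tau$, while $V^*(x_0)\le0$. As $\tau\to\infty$ and $\theta\to1$, we have $p_0+S_\tau\to H(\varepsilon+\gamma S')+S=L_1$. $\square$

For $N=1$, worst-case amplification is thus absent at fixed points exactly when $u_n$ is nonincreasing. This is the case for the geometric weights $w_j=(1-\lambda)\lambda^j$, where $u_n=1-\lambda$ for $n\ge1$.

For a rollout of fixed length $m\ge1$, $u_n$ is the indicator of the multiples of $m+1$, and $L_1=2\varepsilon H/(1-\gamma^{m+1})$. Combining Theorems 1 to 3, the worst-case loss at a fixed point of update (4) is, for every $N\ge1$,

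$$\frac{2\varepsilon}{(1-\gamma)\big(1-\gamma^{\max\{N,2\}}\big)}.$$

### 4.5 A corrected update

Theorem 2 shows that a remedy for $N\ge2$ must leave the class (9). We average the measured discrepancy and apply it at every step of the target:

$$\begin{aligned}D_{k+1}&=(1-\alpha_k)D_k+\alpha_k\,d_{V_k}(\cdot,\pi_k(\cdot)),\qquad D_0=0,\\ V_{k+1}&=(\hat{\mathcal T}+D_k)^NV_k.\end{aligned}\tag{14}$$

The second line is an $N$-step problem with stage cost $\hat l(x,a)+D_k(x)$. It requires a second optimization and the storage of $D_k$, but no additional measurements. With an exact model, $D_k=0$ and the update contracts at rate $\gamma^N$.

Absorbing model error into the stage cost is an established idea (Gros and Zanon, 2020; Rakhsha et al., 2022). In (14) the correction uses only the applied action, and the controller remains that of Section 3.

**Theorem 4.** *Let $V_0\in\mathcal V$, $\alpha_k\in(0,1]$ and $\alpha_k\to0$. For a cost error, update (14) satisfies*

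$$\limsup_kL(\pi_k)\le2\varepsilon H(1+\gamma^N).$$

*For a dynamics error with $\varepsilon=\gamma\delta H\le1/4$, the same holds with $1+2\gamma^N$ in place of $1+\gamma^N$.*

*Proof.* Let $\bar D=\varepsilon$ in the first case and $\bar D=2\varepsilon$ in the second. We first show that $|d_{V_k}|\le\bar D$ and $|D_k|\le\bar D$. For a cost error this is immediate.

For a dynamics error, write $\operatorname{sp}W=\sup W-\inf W$. If $\operatorname{sp}W\le2H$ and $|D_k|\le2\varepsilon$, then $|d_W|\le2\varepsilon$ and

$$\operatorname{sp}(\hat{\mathcal T}W+D_k)\le1+2\gamma H+4\varepsilon\le2H.$$

The claim follows by induction.

Let $F_k$ be the fixed point of $\hat{\mathcal T}+D_k$. Since $\|F_{k+1}-F_k\|\le H\|D_{k+1}-D_k\|$, we have

$$\|V_{k+1}-F_{k+1}\|\le\gamma^N\|V_k-F_k\|+2H\bar D\alpha_k.$$

Thus $\|V_k-F_k\|\to0$, and $b_k=\|\hat{\mathcal T}V_k-V_k\|$ satisfies $\limsup_kb_k\le\bar D$.

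The argument for (7) gives $\hat V^{\pi_k}\le U_k+\gamma^NHb_k$. Moreover,

$$U_k-\hat V^*\le\gamma^N\|V_k-\hat V^*\|\le\gamma^NHb_k.$$

By (2), $L(\pi_k)\le2\varepsilon H+2\gamma^NHb_k$. $\square$

## 5. A LINEAR-QUADRATIC EXAMPLE

Amplification also occurs for a linear plant with a constant unmodeled disturbance $\xi$:

$$f(x,a)=Ax+Ba+\xi,\qquad\hat f(x,a)=Ax+Ba,\qquad l=\hat l=x^TQx+a^TRa.$$

Let $Q,R\succ0$, and let $(A,B)$ be stabilizable. The costs are unbounded, so we compute directly. Let $P$ be the stabilizing solution of the discounted Riccati equation and $K$ the optimal gain. Put

$$G=R+\gamma B^TPB,\qquad M=\gamma(A+BK)^T,\qquad q=(I-M)^{-1}P\xi.$$

The matrix $\sqrt\gamma(A+BK)$ is Schur stable, and so is $M$.

**Proposition 1.** *Let $w_m=1$ for some finite $m\ge1$, and let $V_0(x)=x^TPx$. The policies of (5) converge, and the limit has loss*

$$\gamma^2H\,\big|G^{-1/2}B^TE(M)q\big|^2,\qquad E(z)=\frac{1-z^N}{1-z^{N+m}}.\tag{15}$$

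*For certainty equivalence, the same formula holds with $E(z)=1$. For update (14) with $\sum_k\alpha_k=\infty$, it holds with $E(z)=1-z^N$.*

*Proof.* For $W(x)=x^TPx+2p^Tx+c$ and $a=Kx+\nu$, the Riccati equation gives

$$\begin{aligned}l(x,a)+\gamma W(f(x,a))={}&x^TPx+2x^TM(p+P\xi)\\&+\nu^TG\nu+2\gamma\nu^TB^T(p+P\xi)+\gamma W(\xi).\end{aligned}\tag{16}$$

A plant step therefore maps $p$ to $M(p+P\xi)$ for every $\nu$, and a model step maps $p$ to $Mp$. Both preserve $P$.

The function $V^*$ has coefficient $p^*=Mq$, and the optimal offset is $\nu^*=-\gamma G^{-1}B^Tq$. Completing the square in (16) and summing along the closed loop shows that the policy $Kx+\nu$ has loss $H(\nu-\nu^*)^TG(\nu-\nu^*)$. Certainty equivalence has $\nu=0$. The MPC has $\nu_k=-\gamma G^{-1}B^TM^{N-1}p_k$.

Under (5),

$$p_{k+1}=M^{N+m}p_k+(I-M^m)Mq.$$

Thus $p_k$ converges, and $q-M^{N-1}p_k\to(I-M^N)(I-M^{N+m})^{-1}q$. This proves (15).

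Under (14), the measured discrepancy is $2x^TMP\xi$ plus a constant, by (16). The linear part of $D_k$ converges to this term. Hence $p_k\to Mq=p^*$, and $q-M^{N-1}p_k\to(I-M^N)q$. $\square$

Consider update (4), where $m=1$. For real $z\in[0,1)$ we have $N/(N+1)\le E(z)\le1$. In a nonoscillatory mode, learning thus removes at most the fraction $1/(N+1)$ of the input error. Moreover, $E$ has poles at the $(N+1)$-th roots of unity other than $1$. A lightly damped mode near such a root resonates with the alternation of plant and model.

For example, let $A$ be the planar rotation by $\omega$, and let $B=R=I$, $Q=q_0I$ and $\xi\ne0$. Then $P=p_0I$ and $M=\rho A^T$, where $\rho=\gamma/(1+\gamma p_0)$ ranges over $(0,\gamma)$ as $q_0$ varies. The loss after learning, divided by the certainty-equivalent loss, is $|E(\rho e^{i\omega})|^2$. At $\omega=2\pi\lceil N/2\rceil/(N+1)$ we have $\cos\omega\le0$, so this ratio is at least $(1-\rho^{N+1})^{-2}$.

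Table 1 lists values of the formula. For the corrected update, the ratio is below four at every frequency.

**Table 1.** Loss of update (4) relative to certainty equivalence, for $N=6$ and $\rho=0.98$

| $\omega$ | $0$ | $2\pi/7$ | $\pi/3$ | $4\pi/7$ | $6\pi/7$ |
|---|---|---|---|---|---|
| Loss ratio | 0.75 | 39 | 0.015 | 125 | 194 |

## 6. CONCLUSION

We determined the worst-case effect of model error on a terminal cost learned from measured transitions and MPC predictions. For $N\ge2$, putting weight $\beta$ on measurements multiplies the certainty equivalence bound by exactly $1+\beta\gamma^N/(1-\gamma^N)$. No other function of the successor state in the target improves this factor. For $N=1$, the factor at fixed points is determined by a renewal sequence and can be reduced to one. Applying the measured discrepancy at every step of the target keeps the factor bounded for all horizons.

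The analysis assumes that plant and model admit the same actions. It does not cover model errors that change the feasible set, where performance has to be studied together with robust constraint satisfaction.
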